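# A Short Proof of the CQ-Free Optimality Criterion for Linear Copositive Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kostyukova, Tchemisova and Dudina characterized the optimal solutions of a feasible linear copositive problem, with no constraint qualification, in terms of the vertices of the convex hull of its normalized immobile index set. We give a short, self-contained proof of their criterion in full, including the finiteness of the vertex set and the bound on the number of multipliers. One decomposition of nonnegative vectors shows both that this convex hull is a polytope and that, up to finitely many linear inequalities, feasibility need only be tested on the faces of the simplex that contain no immobile index. One separation argument then gives the multipliers. The proof constructs no Slater point and quotes no theorem of semi-infinite programming.

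**Keywords** Copositive programming · Optimality conditions · Constraint qualification · Immobile indices

**Mathematics Subject Classification (2020)** 90C25 · 90C34 · 90C46

## 1 Introduction

Let $\mathcal S^p$ be the space of real symmetric matrices of order $p$. A matrix $D\in\mathcal S^p$ is *copositive* if $t^\top Dt\ge0$ for all $t\in\mathbb R^p_+$, and such matrices form a cone $\mathcal{COP}$. This paper concerns the problem

$$\min_{x\in\mathbb R^n}c^\top x\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{m=1}^n A_mx_m\in\mathcal{COP},\tag{1}$$

with data $c\in\mathbb R^n$ and $A_0,\dots,A_n\in\mathcal S^p$. Applications are surveyed in [3].

The Karush–Kuhn–Tucker (KKT) conditions characterize the minimizers of (1) under the Slater condition [1], but may fail without a constraint qualification (CQ). A remedy is to use the *immobile indices*, that is, the vectors $t\ge0$ for which $t^\top\mathcal A(x)t$ vanishes on the whole feasible set. Kostyukova and Tchemisova [9] obtained a criterion in this way when there are finitely many normalized immobile indices. Together with Dudina, they removed this restriction in [13, Theorem 2], which is the theorem we reprove.

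The proof in [13] has four stages:

1. The normalized immobile index set is shown to be a finite union of polytopes.
2. A limiting argument shows that the constraints indexed near its convex hull can be replaced by finitely many linear inequalities.
3. A Slater point for the remaining constraints is obtained from Levin's discretization theorem [15].
4. A multiplier theorem of semi-infinite programming (SIP) [4, Theorem 5.107] is applied.

Later work streamlined parts of this scheme. In [11, Theorem 1], a distance estimate with an explicit radius replaces the limiting argument; see also [12, Section 3.2]. In [14, proof of Proposition 3], the multipliers come from Levin's theorem and linear programming duality. These are the simplest earlier routes known to us, and they still pass through all four stages.

Here we work with faces of the simplex in place of neighborhoods. A single algebraic identity then does the work of the first two stages, the third stage disappears, and the fourth becomes a separation in dimension $n+1$. Beyond linear algebra, we use only the textbook separation and Carathéodory theorems stated in Section 3.

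The ingredients have precedents. Subtracting a multiple of an immobile index to shrink a support occurs in [10, Procedure DAM] and [11, proof of Theorem 2], and the support condition in (2) below is the stopping rule of that procedure. For a single copositive matrix, Hildebrand [7, Corollaries 3.4 and 3.6] showed that all zeros are generated by finitely many minimal ones. Dickinson's certificate [6] rests on a related reduction of copositivity to smaller supports. Our separation argument follows the pattern of John [8]. That a vanishing nonnegative combination of constraints reveals immobile indices is used in [10] and underlies facial reduction [5]. The contribution of this paper is the direct proof that these ideas yield when combined.

Section 2 introduces the index sets and proves the one lemma we need. Section 3 proves the criterion, Section 4 gives an example, and Section 5 concludes.

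## 2 Linear Copositive Programming Problem

### 2.1 Immobile Indices and a Reduced Index Set

We write $e_1,\dots,e_p$ for the standard basis of $\mathbb R^p$, $P_+(t):=\{k:t_k>0\}$ for the support of $t\in\mathbb R^p_+$, and $A\bullet B:=\operatorname{trace}(AB)$. Vector inequalities are componentwise. The set of finite nonnegative combinations of elements of $V$ is denoted by $\operatorname{cone}V$, with $\operatorname{cone}\emptyset=\{0\}$.

Throughout, the feasible set $X$ of problem (1) is assumed to be nonempty. The simplex and the *normalized immobile index set* are

$$T:=\Big\{t\in\mathbb R^p_+:\sum_{k=1}^p t_k=1\Big\},\qquad T_{im}:=\{t\in T:\ t^\top\mathcal A(x)t=0\ \ \forall x\in X\}.$$

We also define the *reduced index set*

$$T_*:=\{s\in T:\ P_+(\tau)\not\subseteq P_+(s)\ \ \forall\tau\in T_{im}\}.\tag{2}$$

This is the union of those closed faces of $T$ that contain no immobile index. Hence $T_*$ is compact, possibly empty, and $T_*\cap T_{im}=\emptyset$.

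The following fact is classical [2].

**Proposition 1** *If $x\in X$ and $\tau\in T_{im}$, then $\mathcal A(x)\tau\ge0$.*

*Proof* For every $k$ and every $\theta>0$,

$$0\le(\tau+\theta e_k)^\top\mathcal A(x)(\tau+\theta e_k)=2\theta\,e_k^\top\mathcal A(x)\tau+\theta^2e_k^\top\mathcal A(x)e_k.$$

Divide by $\theta$ and let $\theta\to0$. $\square$

### 2.2 The Structure of the Immobile Index Set and the Feasible Set

For each support that occurs in $T_{im}$, choose any one element of $T_{im}$ with that support. Let $V$ be the finite set of chosen elements.

**Lemma 1**

(a) *We have $\operatorname{conv}T_{im}=\operatorname{conv}V$. Thus this set is a polytope, and its vertices $\tau(j)$, $j\in J$, form a finite subset of $T_{im}$ (with $J=\emptyset$ if $T_{im}=\emptyset$).*

(b) *A vector $z\in\mathbb R^n$ belongs to $X$ iff*

$$\mathcal A(z)\tau(j)\ge0\ \ \forall j\in J,\qquad s^\top\mathcal A(z)s\ge0\ \ \forall s\in T_*.\tag{3}$$

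*Proof* Let $t\in\mathbb R^p_+$. Among all representations

$$t=r+w,\qquad r\in\mathbb R^p_+,\quad w\in\operatorname{cone}V,$$

of which $t=t+0$ is one, choose one where $r$ has the fewest positive components. No $v\in V$ satisfies $P_+(v)\subseteq P_+(r)$. Otherwise, moving $\theta v$ from $r$ to $w$, with $\theta=\min_{k\in P_+(v)}r_k/v_k$, would keep $r$ nonnegative and shrink its support. Therefore $r$ is either zero or a positive multiple of a point of $T_*$. Moreover, for every $D\in\mathcal S^p$ such that $Dv\ge0$ for all $v\in V$,

$$t^\top Dt-r^\top Dr=(t+r)^\top Dw\ge0.\tag{4}$$

(a) Let $t\in T_{im}$. By Proposition 1 and (4),

$$0=t^\top\mathcal A(x)t\ge r^\top\mathcal A(x)r\ge0\quad\forall x\in X.$$

Since $T_*\cap T_{im}=\emptyset$, this forces $r=0$. Thus $t\in T\cap\operatorname{cone}V=\operatorname{conv}V$. As $V\subseteq T_{im}$, assertion (a) follows.

(b) Every $z\in X$ satisfies (3), by Proposition 1. Conversely, if (3) holds, then $\mathcal A(z)v\ge0$ for all $v\in V$ by (a). Hence (4) gives $t^\top\mathcal A(z)t\ge r^\top\mathcal A(z)r\ge0$ for every $t\in\mathbb R^p_+$. $\square$

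## 3 Optimality Conditions for Linear Copositive Problems

We use two standard facts about a real vector space of finite dimension $d$ (see [16, Sections 11, 17 and 19]).

- **Separation.** Let $G$ be the convex hull of a nonempty compact set and let $H$ be a finitely generated cone. Then $G$ is compact and $H$ is closed. Consequently, if $0\notin G+H$, some linear functional is positive on $G$ and nonnegative on $H$.
- **Carathéodory's theorem.** A nonnegative combination of vectors is a nonnegative combination of at most $d$ of them.

**Theorem 1** ([13, Theorem 2]) *Suppose that $X\ne\emptyset$, and let $\tau(j)$, $j\in J$, be the vertices of $\operatorname{conv}T_{im}$. A point $x^0\in X$ is optimal in problem (1) iff there are vectors $\lambda(j)\in\mathbb R^p_+$, $j\in J$, and $t(i)\in\mathbb R^p_+$, $i\in I$, with $|I|\le n$, for which the matrix*

$$\Omega=\sum_{i\in I}t(i)t(i)^\top+\sum_{j\in J}\tau(j)\lambda(j)^\top\tag{5}$$

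*satisfies*

$$\Omega\bullet A_m=c_m\quad(m=1,\dots,n),\qquad\Omega\bullet\mathcal A(x^0)=0.\tag{6}$$

*Proof* In the $(n+1)$-dimensional space of affine functions on $\mathbb R^n$, consider

$$f(x):=c^\top(x-x^0),\qquad q_s(x):=s^\top\mathcal A(x)s,\qquad h_{kj}(x):=e_k^\top\mathcal A(x)\tau(j),$$

where $s\in\mathbb R^p_+$, $1\le k\le p$ and $j\in J$. The functions $q_s$ are nonnegative on $X$ by definition, and the functions $h_{kj}$ by Proposition 1. Comparing gradients and values at $x^0$, we see that (6) is equivalent to

$$f(x)=\Omega\bullet\mathcal A(x)\quad\forall x\in\mathbb R^n.\tag{7}$$

*Sufficiency.* By (5) and (7), $f=\sum_i q_{t(i)}+\sum_{k,j}\lambda_k(j)h_{kj}$. Hence $f\ge0$ on $X$, and $x^0$ is optimal.

*Necessity.* Let $x^0$ be optimal. Put

$$G:=\operatorname{conv}\big(\{-f\}\cup\{q_s:s\in T_*\}\big),\qquad H:=\operatorname{cone}\{h_{kj}:1\le k\le p,\ j\in J\}.$$

Suppose that $0\notin G+H$. Since $T_*$ is compact and $J$ is finite, some linear functional $L$ is positive on $G$ and nonnegative on $H$. All functions in $G\cup H$ are nonnegative at $x^0$, so these signs are preserved if we add to $L$ a positive multiple of the functional $g\mapsto g(x^0)$. Adding a large multiple and rescaling, we may assume that $L$ takes the value $1$ on the constant function $1$.

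Then $L(g)=g(z)$ for every affine function $g$, where $z_m$ is the value of $L$ on the coordinate function $x\mapsto x_m$. The signs of $L$ show that $z$ satisfies (3) and that $f(z)<0$. By Lemma 1(b), this contradicts the optimality of $x^0$.

Thus $0\in G+H$. In other words,

$$y_0f=\sum_{i=1}^N y_iq_{s(i)}+h$$

for some $s(i)\in T_*$, $h\in H$ and numbers $y_0,\dots,y_N\ge0$ with sum $1$. Every term on the right is nonnegative on $X$. If $y_0=0$, then some $y_i$ is positive and the corresponding $q_{s(i)}$ vanishes on $X$, contrary to $T_*\cap T_{im}=\emptyset$. Hence $y_0>0$.

Dividing by $y_0$ and discarding terms with zero coefficients, we express $f$ as a positive combination of some of the functions $q_{s(i)}$ and $h_{kj}$. Since $f(x^0)=0$, all functions in this combination vanish at $x^0$, so they lie in an $n$-dimensional subspace. By Carathéodory's theorem, at most $n$ of them suffice:

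$$f=\sum_{i\in I}\alpha_iq_{s(i)}+\sum_{j\in J}\sum_{k=1}^p\lambda_k(j)h_{kj},\qquad\alpha_i\ge0,\quad\lambda_k(j)\ge0,\quad|I|\le n.$$

With $t(i):=\sqrt{\alpha_i}\,s(i)$, this is identity (7) for the matrix (5). $\square$

The cases $T_{im}=\emptyset$ and $T_*=\emptyset$ need no separate treatment. In the first case $T_*=T$ and $H=\{0\}$, and the argument proves the usual KKT theorem. The general criterion therefore costs only Proposition 1 and Lemma 1 more than the regular case.

The exclusion of $y_0=0$ uses only that each individual index in $T_*$ is not immobile. This is why we need no point at which all the constraints indexed by $T_*$ hold strictly.

Replacing $\Omega$ by $(\Omega+\Omega^\top)/2$ gives the symmetric form of the criterion [13, Theorem 3]. Setting $x=0$ in (7) gives $c^\top x^0=-\Omega\bullet A_0$, the zero-gap equality behind [13, Proposition 4] for problems that have an optimal solution.

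## 4 Example

The following problem illustrates the sets used in the proof. Let $n=3$, $p=4$, $c=(2,1,1)^\top$ and

$$\mathcal A(x)=\begin{pmatrix}0&0&x_1&1\\0&0&1&0\\x_1&1&x_2&-1\\1&0&-1&x_3\end{pmatrix}.$$

Every point of $\operatorname{conv}\{e_1,e_2\}$ is immobile. At $x=(0,2,2)^\top$, the quadratic form equals

$$2t_1t_4+2t_2t_3+t_3^2+t_4^2+(t_3-t_4)^2,$$

which is positive on the rest of $T$. Hence

$$T_{im}=\operatorname{conv}\{e_1,e_2\},\qquad\tau(1)=e_1,\quad\tau(2)=e_2,\qquad T_*=\operatorname{conv}\{e_3,e_4\}.$$

By Lemma 1(b), a point is feasible iff $x_1\ge0$ and the lower right $2\times2$ block is copositive. Thus $X=\{x\in\mathbb R^3_+:x_2x_3\ge1\}$.

For $x^0=(0,1,1)^\top$, take $I=\{1\}$, $t(1)=e_3+e_4$, $\lambda(1)=2e_3$ and $\lambda(2)=0$. Then

$$\Omega\bullet\mathcal A(x)=(x_2+x_3-2)+2x_1=c^\top(x-x^0),$$

so $x^0$ is optimal.

The usual KKT conditions, namely (5) and (6) with all $\lambda(j)=0$, fail here. Indeed, every $t\ge0$ with $t^\top\mathcal A(x^0)t=0$ satisfies $t_3=t_4$ and $t_1t_4=0$. Therefore $t^\top A_1t=2t_1t_3=0$, whereas $c_1=2$.

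## 5 Conclusions

For every feasible linear copositive problem, the optimality criterion of [13] follows from identity (4), one separation argument and Carathéodory's theorem. The simplification comes from the index set $T_*$. It is compact and free of immobile indices by definition, and the same decomposition that reduces feasibility to $T_*$ shows that $\operatorname{conv}T_{im}$ is a polytope. The finer description of $T_{im}$ itself as a union of polytopes [13, Lemma 1] is not needed. As in [13], the criterion is stated in terms of the vertices $\tau(j)$, and we do not address their computation.
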